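# Beyond Iterated Limits: Double Power-law Behavior in Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized completely random measures with a doubly regularly varying Lévy tail were proposed by Ayed, Lee and Caron (2019) for data whose ranked frequencies follow two power-laws. Their theorem first sends the sample size to infinity, then obtains each exponent from a separate limit. In this paper, we prove the double power-law for the observed frequencies, simultaneously over ranks and uniformly in the sample size and the intensity. We find necessary and sufficient conditions on the sample size for ratios of frequencies to be asymptotically beta, at fixed and at growing ranks. We also find the exact Wasserstein rate, with its constant, at which the ranked frequencies approach their limit. This last result covers the Pitman-Yor process. The proofs rest on an exact representation: for every sample size, the ranked counts have the law of a deterministic rounding of the ranked weights.

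## 1 Introduction

In large corpora, the frequency of the $k$th most common word is often described by two power-laws (Ferrer i Cancho and Solé, 2001; Gerlach and Altmann, 2013):
$$
f_{(k)}\propto k^{-1/\tau}\ \text{ for common words},\qquad f_{(k)}\propto k^{-1/\alpha}\ \text{ for rare words}.
$$
Ayed et al. (2019) model this by sampling $n$ observations from a normalized completely random measure (CRM) with Lévy measure $\eta\rho$, whose tail is regularly varying at both ends. Their Theorem 1 shows that the frequencies converge to the normalized weights as $n\to\infty$. The exponent $\alpha$ then appears as $k\to\infty$ with $\eta$ fixed, and $\tau$ appears as $\eta\to\infty$ with $k$ fixed. These limits do not say how large a sample is needed, or whether a single sample shows both regimes.

**Earlier work.** That theorem builds on Gnedin et al. (2007) and Kevei and Mason (2014). Ipsen et al. (2019) give further limits and converses for ratios of weights, and Zhang et al. (2024) study the normalized measure as $\eta\to\infty$. Neither treats a finite sample. For the Pitman-Yor (PY) process with concentration proportional to $n$, Contardi et al. (2025) and Bercu et al. (2026a) analyze the number of clusters and the clusters of fixed size. For fixed PY parameters, Bercu et al. (2026b) show that the largest frequency fluctuates around its limit on the scale $n^{-1/2}$.

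The closest work in method is that of Arratia et al. (2006). They show that the best coupling of the normalized cycle lengths of a uniform permutation with their Poisson-Dirichlet limit has expected $\ell^1$ error asymptotic to $(\log n)/(4n)$. Arratia (2002) and Haddad and Koukoulopoulos (2024) construct related couplings for prime factors. We borrow from these couplings the idea of discretizing Poisson points by matching cumulative intensities.

**Finite samples.** In this paper, we let the discretization depend on a continuous parameter, which is increased until the counts sum to $n$. The result has exactly the law of the ranked sample counts. For the two main models of Ayed et al., this gives
$$
(k\text{th largest count})_{k\ge1}\overset d=(U_n\,w_{(k)}+e_{n,k})_{k\ge1},\qquad |e_{n,k}|\le\max(1,\tau),
$$
for all $n$ and $\eta$. Here $w_{(k)}$ are the ranked weights and $U_n$ is a common random scale. The usual sampling error, of the order of the square root of the count, is replaced by a bounded one. We use the representation to sharpen all three assertions of their theorem.

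## 2 Background on normalized CRMs and ranked frequencies

Throughout, $\rho$ is a Lévy density on $(0,\infty)$ with $\int\min(1,w)\rho(w)dw<\infty$ and $\int\rho(w)dw=\infty$. Put
$$
\bar\rho(x)=\int_x^\infty\rho(w)dw,\qquad q(y)=\sup\{x:\bar\rho(x)>y\},
$$
so that $\bar\rho(q(y))=y$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. The ranked weights of the CRM with Lévy density $\eta\rho$ can be written $w_{(k)}=q(\Gamma_k/\eta)$ (Ferguson and Klass, 1972). Let $T=\sum_kw_{(k)}$ and $p_k=w_{(k)}/T$.

Draw $n$ labels independently from $(p_k)$. Let $K_n$ be the number of distinct labels, and $K_{n,j}$ the number seen exactly $j$ times. Let $m_{n,(1)}\ge m_{n,(2)}\ge\cdots$ be the ranked counts, padded with zeros, and $f_{n,(k)}=m_{n,(k)}/n$. We set $0/0=1$, and $G_j$ denotes a $\mathrm{Gamma}(j,1)$ variable independent of everything else.

The two power-law assumptions are

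- **(R$_0$)** $\bar\rho$ is regularly varying at $0$ with index $-\alpha<0$;
- **(R$_\infty$)** $\bar\rho$ is regularly varying at $\infty$ with index $-\tau<0$.

Theorem 1 of Ayed et al. (2019) states that
$$
f_{n,(k)}\to p_k\quad\text{a.s. as }n\to\infty,\tag{1}
$$
$$
w_{(k)}\sim q(k/\eta)\quad\text{a.s. as }k\to\infty,\text{ under (R}_0),\tag{2}
$$
$$
\big(w_{(k_1+k_2)}/w_{(k_1)}\big)^\tau\overset d\to\mathrm{Beta}(k_1,k_2)\quad\text{as }\eta\to\infty,\text{ under (R}_\infty).\tag{3}
$$

For $u>0$ and $j\ge1$, define
$$
\nu_j(u)=\int_0^\infty e^{-uw}\frac{(uw)^j}{j!}\rho(w)dw,\qquad N_j(u)=\sum_{i\ge j}\nu_i(u)=\mathbb E\,\bar\rho(G_j/u).\tag{4}
$$
Then $\psi=N_1$ is the Laplace exponent, $\mathbb Ee^{-uT}=e^{-\eta\psi(u)}$. We use the following known formula (James et al., 2009, Proposition 3; see also Pitman, 2003). For nonnegative integers $a=(a_j)$ with $\sum_jja_j=n$,
$$
\mathbb P\big((K_{n,j})_j=a,\ G_n/T\in du\big)=\frac nu\,\pi_u(a)\,du,\qquad
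\pi_u(a)=e^{-\eta\psi(u)}\prod_j\frac{(\eta\nu_j(u))^{a_j}}{a_j!}.\tag{5}
$$

## 3 Rounded CRMs

### 3.1 General definition

Each $N_j$ is an increasing bijection of $(0,\infty)$, with $N_j'(u)=j\nu_j(u)/u$. For fixed $u$, $N_j(u)$ decreases strictly to $0$ as $j\to\infty$. Let
$$
Q_u(y)=\#\{j\ge1:N_j(u)\ge y\}.
$$
The sum $\sum_kQ_u(\Gamma_k/\eta)$ is finite and counts the times $N_j^{-1}(\Gamma_k/\eta)$, $j,k\ge1$, that are at most $u$. These times are almost surely distinct, so the sum increases in $u$ from $0$ to $\infty$ by unit steps.

**Definition (Rounded CRM).** Let $U_n$ be the $n$th smallest of these times. The rounding of the CRM to total $n$ is the nonincreasing sequence
$$
M_{n,k}=Q_{U_n}(\Gamma_k/\eta),\qquad k\ge1.
$$

Since $\Gamma_k/\eta=\bar\rho(w_{(k)})$, both $U_n$ and $(M_{n,k})_k$ are deterministic functions of the weights.

### 3.2 Properties

The first proposition says that rounding and sampling give the same law. It needs no regular variation. All proofs are in Appendix B.

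**Proposition 1.** *For every $n\ge1$ and $\eta>0$,*
$$
\big((M_{n,k})_{k\ge1},\,U_n\big)\overset d=\big((m_{n,(k)})_{k\ge1},\,G_n/T\big).
$$
*Given the left-hand side, the points $\Gamma_k/\eta$ with $M_{n,k}=0$ form a Poisson process of rate $\eta$ on $(\psi(U_n),\infty)$.*

The second proposition bounds the rounding error. For a constant $L\ge1$, consider the conditions

- **(M$_1$)** $w^{1-L}\rho(w)$ is nonincreasing;
- **(M$_2$)** $w^{1+L}\rho(w)$ is nondecreasing.

Every nonincreasing density satisfies (M$_1$) with $L=1$. Together, the two conditions say that $\log(w\rho(w))$ is $L$-Lipschitz in $\log w$.

**Proposition 2.** *Almost surely, for all $n$ and $k$,*
$$
M_{n,k}>U_nw_{(k)}-L\ \text{ under (M}_1),\qquad M_{n,k}\le U_nw_{(k)}+L\ \text{ under (M}_2).
$$

**Stable process.** If $\bar\rho(x)=x^{-\alpha}$ with $\alpha\in(0,1)$, then $N_j(u)=c_ju^\alpha$, where
$$
c_j=\Gamma(j-\alpha)/\Gamma(j).\tag{6}
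$$
The rounding selects the $n$ largest of the numbers $p_kc_j^{1/\alpha}$ and counts how many belong to each $k$. This is a divisor method of apportionment (Balinski and Young, 1982). Applied to Poisson-Dirichlet$(\alpha,0)$ weights, it gives exactly the law of the ranked table sizes in the $(\alpha,0)$ Chinese restaurant. For instance, when $n=2$ there are two tables if $\Gamma_1/\Gamma_2>1-\alpha$, which has probability $\alpha$.

### 3.3 Generalized BFRY and beta prime processes

Let $0<\sigma<\min(1,\tau)$. With unit scale and up to constant factors, the two main models of Ayed et al. (2019) have Lévy densities
$$
w^{-1-\tau}\int_0^wt^{\tau-\sigma-1}e^{-t}dt\qquad\text{and}\qquad w^{-1-\sigma}(1+w)^{\sigma-\tau}.
$$
In both, $w^{1+\sigma}\rho(w)$ decreases and $w^{1+\tau}\rho(w)$ increases. Both satisfy (R$_0$) with $\alpha=\sigma$, (R$_\infty$), and (M$_1$)–(M$_2$) with $L=\max(1,\tau)$.

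## 4 Finite samples with double power-law

### 4.1 Double power-law properties

Define
$$
s_\eta=\psi^{-1}(1/\eta),\qquad \mu_{n,k}=n\,s_\eta\,q(k/\eta),\qquad \beta(x)=\frac{x\rho(x)}{\bar\rho(x)}.
$$
Here $1/s_\eta$ is the typical size of $T$, $\mu_{n,k}$ is the typical size of $np_k$, and $\beta$ is the local exponent of the tail. Our main theorem replaces (2) and (3) by statements about the observed frequencies.

**Theorem 1.**

*(i) Assume (R$_0$), (R$_\infty$), and that $\bar\rho$ is strictly decreasing. For each $\varepsilon>0$ there are $C,\delta>0$, depending only on $\rho$ and $\varepsilon$, such that for all $n\ge1$, $\eta>0$ and $J\ge1$,*
$$
\mathbb P\left(\left|\frac{T f_{n,(k)}}{q(k/\eta)}-1\right|\le\varepsilon\ \text{ for every }k\text{ with }\min(k,m_{n,(k)})\ge J\right)\ge1-Ce^{-\delta J}.\tag{7}
$$
*If only (R$_0$) is assumed, (7) holds for the ranks $k\ge\Lambda\eta$. If only (R$_\infty$) is assumed, it holds for the ranks $k\le\eta/\Lambda$. The constant $\Lambda$ depends only on $\rho$ and $\varepsilon$.*

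*(ii) Assume (R$_\infty$) and fix $k_1,k_2\ge1$. Along any sequence of pairs $(n,\eta)$ with $\eta\to\infty$,*
$$
\left(\frac{f_{n,(k_1+k_2)}}{f_{n,(k_1)}}\right)^{\tau}\overset d\to\mathrm{Beta}(k_1,k_2)\quad\text{if and only if}\quad\mu_{n,1}\to\infty.
$$

*(iii) Assume (R$_0$), (R$_\infty$), (M$_1$) and (M$_2$). Then $\beta(0+)=\alpha$ and $\beta(\infty)=\tau$. Fix $k_2\ge1$, and let $d_{\rm K}$ be the Kolmogorov distance between laws. Along any sequence of triples $(n,\eta,k)$ with $\eta\ge1$ and $\eta+k\to\infty$,*
$$
d_{\rm K}\left(\Big(\frac{f_{n,(k+k_2)}}{f_{n,(k)}}\Big)^{\beta(q(k/\eta))},\ \mathrm{Beta}(k,k_2)\right)\to0\quad\text{if and only if}\quad\frac{\mu_{n,k}}k\to\infty.
$$

The function $q$ is regularly varying with index $-1/\tau$ at $0$ and $-1/\alpha$ at infinity. So (7) describes both power-laws, and the crossover at ranks of order $\eta$, in one sample. Letting $n\to\infty$ first in (i) and (ii) recovers (2) and (3). Part (iii) extends the beta law along the curve: its exponent tends to $\tau$ when $k\ll\eta$ and to $\alpha$ when $k\gg\eta$.

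The same picture holds for the number $\bar K_{n,j}=\sum_{i\ge j}K_{n,i}$ of clusters of size at least $j$.

**Corollary 2.** *Under the assumptions of (7), with constants of the same kind,*
$$
\mathbb P\left(\left|\frac{\bar K_{n,j}}{\eta\bar\rho(jT/n)}-1\right|\le\varepsilon\ \text{ for every }j\text{ with }\min(j,\bar K_{n,j})\ge J\right)\ge1-Ce^{-\delta J}.
$$

The cluster sizes thus have tail exponent $\alpha$ for $j\ll n/T$ and $\tau$ for $j\gg n/T$. The corresponding corollary of Ayed et al. keeps $j$ fixed and sees only $\alpha$.

**Remark 1.** For the models of Section 3.3, $q(y)\asymp\min(y^{-1/\tau},y^{-1/\sigma})$. As $\eta\to\infty$, part (ii) reads as follows.

| | $\tau<1$ | $\tau=1$ | $\tau>1$ |
|---|---|---|---|
| Order of $1/s_\eta$ | $\eta^{1/\tau}$ | $\eta\log\eta$ | $\eta$ |
| Beta limit holds exactly when | $n\to\infty$ | $n\gg\log\eta$ | $n\gg\eta^{1-1/\tau}$ |

For fixed $\eta$ and $k\to\infty$, the condition in (iii) is $k\ll n^{\sigma/(1+\sigma)}$. By comparison, Poisson counts with means proportional to $nk^{-1/\sigma}$ are correctly ordered only up to rank $n^{\sigma/(1+2\sigma)}$, ignoring logarithms (Dyer and Owen, 2012). The beta law holds well beyond that scale.

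### 4.2 Rate of convergence

We now quantify (1). Let
$$
d_n=\inf\ \mathbb E\sum_k|f_{n,(k)}-p_k|,
$$
where the infimum is over all couplings of the two ranked sequences.

**Theorem 3.** *Assume (M$_1$). For all $n\ge1$ and $\eta>0$,*
$$
d_n\le(4L+6)\,\frac{\mathbb EK_n}n.\tag{8}
$$
*If moreover (R$_0$) holds with $\alpha\in(0,1)$, then for fixed $\eta$, as $n\to\infty$,*
$$
d_n\sim C_\alpha\frac{\mathbb EK_n}n,\qquad C_\alpha=\frac1{\Gamma(1-\alpha)}\sum_{j\ge1}\int_{j-1}^j\left|\frac{\Gamma(j-\alpha)}{\Gamma(j)}-x^{-\alpha}\right|dx.\tag{9}
$$
*Both statements also hold, with $L=1$, for the PY process with $\alpha\in(0,1)$ and $\theta\ge0$.*

Equation (9) is the power-law counterpart of the theorem of Arratia et al. (2006), which can be written $d_n\sim\frac14\mathbb EK_n/n$ for $(\alpha,\theta)=(0,1)$. For the PY process, $d_n$ has order $n^{\alpha-1}$. When $\alpha<1/2$, this is smaller than the $n^{-1/2}$ distance between a sample's largest frequency and its own limit.

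## 5 Conclusion

Ranked counts from a normalized CRM are, in law, rounded weights. This yields a double power-law for finite samples, sharp sample size thresholds for the beta limit, and the exact rate of convergence of the ranked frequencies. The identity holds for each $n$ separately, and does not describe how one sample evolves as $n$ grows. We have not treated a growing gap $k_2$ in Theorem 1(iii), or $\theta<0$ in Theorem 3. Another open question is whether hierarchical models admit a similar rounding.

# Appendices

## A Background on regular variation

Theorem and proposition numbers in this appendix refer to Bingham et al. (1989).

**Uniform convergence and Potter's bound** (Theorems 1.5.2 and 1.5.6). Let $F$ be regularly varying at infinity with index $\xi$. Then $F(sx)/F(x)\to s^\xi$ locally uniformly in $s>0$. For each $\epsilon>0$, the ratio is at most $2\max(s^{\xi+\epsilon},s^{\xi-\epsilon})$ once $x$ and $sx$ are large. The analogous statements hold at $0$.

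**Inversion** (Theorem 1.5.12). Under (R$_\infty$), $q$ is regularly varying at $0$ with index $-1/\tau$. Under (R$_0$), it is regularly varying at infinity with index $-1/\alpha$, and $q(\bar\rho(x))\sim x$ as $x\to0$.

**Laplace exponent.** Under (R$_\infty$), $\int_0^x\bar\rho$ is regularly varying at infinity with index $(1-\tau)_+$ (Propositions 1.5.8 and 1.5.9a; for $\tau>1$ it converges). Since $\psi(u)=u\int_0^\infty e^{-ux}\bar\rho(x)dx$, Theorem 1.7.1 shows that $\psi$ is regularly varying at $0$ with index $\min(1,\tau)$.

Under (R$_0$) with $\alpha<1$, Equation (4), Potter's bound and dominated convergence give, for each $j$,
$$
N_j(u)/\bar\rho(1/u)\to\mathbb EG_j^{-\alpha}=c_j\quad\text{as }u\to\infty.\tag{10}
$$

## B Proofs

### B.1 Proof of Proposition 1

The set $\Xi=\{\Gamma_k/\eta:k\ge1\}$ is a Poisson process of rate $\eta$. We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): for measurable $\Phi\ge0$,
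$$
\mathbb E\sum_{y\in\Xi}\Phi(y,\Xi)=\eta\int_0^\infty\mathbb E\,\Phi(y,\Xi\cup\{y\})\,dy.
$$

Let $A_j(u)$ be the number of $y\in\Xi$ with $Q_u(y)=j$. These are the points in $(N_{j+1}(u),N_j(u)]$, an interval of length $\nu_j(u)$. Hence, for fixed $u$, the vector $A(u)=(A_j(u))_{j\ge1}$ has law $\pi_u$ and is independent of $\Xi_u=\Xi\cap(\psi(u),\infty)$.

Fix $a$ with $\sum_j ja_j=n$, and a measurable $F\ge0$. Among the times $u=N_j^{-1}(y)$ with $y\in\Xi$, the time $U_n$ is the only one at which $\sum_iiA_i(u)=n$. Therefore
$$
F(U_n,\Xi_{U_n})\mathbf 1\{A(U_n)=a\}=\sum_{j:\,a_j\ge1}\ \sum_{y\in\Xi}\Big[F(u,\Xi_u)\mathbf 1\{A(u)=a\}\Big]_{u=N_j^{-1}(y)}.
$$
Adding a point at $y=N_j(u)$ adds the unit vector $e_j$ to $A(u)$ and leaves $\Xi_u$ unchanged. Apply the Mecke formula and substitute $y=N_j(u)$, so that $dy=j\nu_j(u)\,du/u$. The expectation of the last display becomes
$$
\int_0^\infty\mathbb EF(u,\Xi_u)\sum_{j:\,a_j\ge1}\frac ju\,\eta\nu_j(u)\,\pi_u(a-e_j)\,du=\int_0^\infty\mathbb EF(u,\Xi_u)\,\frac nu\,\pi_u(a)\,du,
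$$
because $\eta\nu_j(u)\pi_u(a-e_j)=a_j\pi_u(a)$. This proves the conditional statement. Since $A(U_n)$ determines $(M_{n,k})_k$, comparison with (5) proves the identity in law. ∎

### B.2 Proof of Proposition 2

Write $u=U_n$, $w=w_{(k)}$ and $M=M_{n,k}=Q_u(\bar\rho(w))$.

Under (M$_1$), write $\bar\rho(x)=\phi(x^L)$. Then $\phi'(x^L)=-x^{1-L}\rho(x)/L$ almost everywhere, so $\phi$ is nonincreasing and convex. Jensen's inequality and (17) give
$$
N_j(u)\ge\phi\big(u^{-L}\mathbb EG_j^L\big)\ge\bar\rho\big((j+L-1)/u\big).
$$
For $j=M+1$ the left side is less than $\bar\rho(w)$. Hence $M+L>uw$.

Under (M$_2$), $\rho$ is positive everywhere, since it is positive at arbitrarily small points. Write $\bar\rho(x)=\phi(x^{-L})$. Then $\phi'(x^{-L})=x^{1+L}\rho(x)/L$, so $\phi$ is increasing and concave. If $M\le L$ there is nothing to prove. Otherwise, Jensen's inequality and (17) give
$$
\bar\rho(w)\le N_M(u)\le\phi\big(u^L\mathbb EG_M^{-L}\big)\le\bar\rho\big((M-L)/u\big).
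$$
As $\bar\rho$ is strictly decreasing, $M-L\le uw$. ∎

### B.3 Proof of Theorem 1

The first lemma replaces Proposition 2 when only regular variation is available.

**Lemma 1.** *Let $u_i,y_i,y_i'>0$ with $y_i'/y_i\to1$. Suppose that one of the following holds:*

- *(a) $y_i\to0$ and (R$_\infty$) holds;*
- *(b) $y_i\to\infty$ and (R$_0$) holds;*
- *(c) $y_i\to y\in(0,\infty)$ and $\bar\rho$ is strictly decreasing.*

*Put $z_i=u_iq(y_i)$ and $Q_i=Q_{u_i}(y_i')$. If $\max(z_i,Q_i)\to\infty$, then $Q_i/z_i\to1$.*

**Proof.** Let $x_i=q(y_i)$. Locally uniformly in $s$, the ratio $\bar\rho(sx_i)/\bar\rho(x_i)$ converges to a function $\varphi(s)$, equal to $s^{-\tau}$, $s^{-\alpha}$ or $\bar\rho(sq(y))/y$ in the three cases. In each case $\varphi$ is continuous and strictly decreasing, with $\varphi(1)=1$.

For large $i$, the ratio is at most $C\max(1,s^{-r})$ for some $C,r\ge1$. This follows from monotonicity, Potter's bound, and the fact that $x\bar\rho(x)$ is bounded on bounded intervals.

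Let $j_i\to\infty$ be integers with $j_i/z_i\to s\in(0,\infty)$. Then $G_{j_i}/z_i\to s$ in probability, and $\mathbb E(G_{j_i}/z_i)^{-2r}$ is eventually bounded by (17). Uniform integrability gives
$$
\frac{N_{j_i}(u_i)}{y_i}=\mathbb E\,\frac{\bar\rho(x_iG_{j_i}/z_i)}{\bar\rho(x_i)}\to\varphi(s).\tag{11}
$$

If $z_i\to\infty$, take $j_i=\lceil sz_i\rceil$. By (11), eventually $Q_i\ge j_i$ when $s<1$, and $Q_i<j_i$ when $s>1$. So $Q_i/z_i\to1$.

It remains to exclude a subsequence on which $z_i$ is bounded and $Q_i\to\infty$. On such a subsequence, $u_i'=\sqrt{Q_i}/x_i$ eventually exceeds $u_i$. The case just proved gives $Q_i\le Q_{u_i'}(y_i')\sim\sqrt{Q_i}$, which is impossible. ∎

**Lemma 2.** *Assume (R$_\infty$) and let $V=U_n/(ns_\eta)$. Both $V$ and $1/V$ are tight over $n\ge1$ and $\eta\ge1$.*

**Proof.** By Proposition 1, $V\overset d=(G_n/n)/(s_\eta T)$. The variables $G_n/n$ are tight in $(0,\infty)$. As $\eta\to\infty$, Appendix A gives
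$$
\mathbb Ee^{-ts_\eta T}=e^{-\psi(ts_\eta)/\psi(s_\eta)}\to\exp\big(-t^{\min(1,\tau)}\big),
$$
which is the Laplace transform of a law on $(0,\infty)$. For $\eta$ in a compact interval, $T$ is stochastically between its versions at the two endpoints. ∎

**Proof of (i).** We may take $\varepsilon<1$. There are $J_0,\delta_0>0$ such that, for all $u,y,y'>0$,
$$
|y'/y-1|\le\delta_0\ \text{ and }\ Q_u(y')\ge J_0\quad\Longrightarrow\quad\left|\frac{Q_u(y')}{uq(y)}-1\right|\le\frac\varepsilon3.\tag{12}
$$
Otherwise, a sequence of counterexamples would have a subsequence along which $y$ converges in $[0,\infty]$, contradicting Lemma 1. The same argument gives (12) for $y\ge\Lambda$ under (R$_0$) alone, and for $y\le1/\Lambda$ under (R$_\infty$) alone.

Let $J\ge J_0$, and take $u=U_n$, $y=k/\eta$ and $y'=\Gamma_k/\eta$. By (18), outside an event of probability at most $Ce^{-\delta J}$, the ratio $M_{n,k}/(U_nq(k/\eta))$ is within $\varepsilon/3$ of $1$ for all the ranks considered. By Proposition 1, the same holds for
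$$
\frac{m_{n,(k)}\,T}{G_n\,q(k/\eta)}=\frac n{G_n}\cdot\frac{Tf_{n,(k)}}{q(k/\eta)}.
$$
There are no such ranks unless $n\ge J$. In that case (18) gives $|G_n/n-1|\le\varepsilon/3$ outside an event of probability at most $Ce^{-\delta J}$. This proves (7), and values $J<J_0$ are covered by enlarging $C$.

**Proof of (ii).** For fixed $k$, we have $w_{(k)}/q(1/\eta)\to\Gamma_k^{-1/\tau}$, as in Kevei and Mason (2014). By Lemma 2, $U_nw_{(k)}/\mu_{n,1}$ is therefore tight in $(0,\infty)$.

If $\mu_{n,1}\to\infty$, Lemma 1(a) gives $M_{n,k}/(U_nw_{(k)})\to1$ in probability. Hence $(M_{n,k_1+k_2}/M_{n,k_1})^\tau$ converges in probability to $\Gamma_{k_1}/\Gamma_{k_1+k_2}$, which is $\mathrm{Beta}(k_1,k_2)$.

If $\mu_{n,1}$ is bounded along a subsequence, then (12) shows that $M_{n,k_1}$ is tight along it. The ratio then lies in a fixed finite set with probability at least $1/2$, so it cannot converge to a continuous law. Proposition 1 transfers both conclusions to the sample.

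**Proof of (iii).** By (M$_1$) and (M$_2$), $\beta$ is positive and continuous, and for $\lambda>1$,
$$
\lambda^{-L}\beta(x)\log\lambda\le1-\frac{\bar\rho(\lambda x)}{\bar\rho(x)}\le\lambda^L\beta(x)\log\lambda.
$$
Letting $x\to0$ or $x\to\infty$, and then $\lambda\downarrow1$, gives $\beta(0+)=\alpha$ and $\beta(\infty)=\tau$. Thus $\beta_-=\inf\beta>0$, and $\beta(x')/\beta(x)\to1$ whenever $x'/x\to1$. We also have
$$
\log(y'/y)=\int_{q(y')}^{q(y)}\beta(x)\frac{dx}x.\tag{13}
$$

By passing to subsequences, we may assume that $k$ is constant or tends to infinity, and that $\mu_{n,k}/k$ is bounded or tends to infinity. If $k$ is constant, then $\eta\to\infty$, the exponent tends to $\tau$, and $\mu_{n,k}\asymp\mu_{n,1}$. The claim then follows from (ii).

Suppose that $k\to\infty$. Put $l=k+k_2$, $b=\beta(q(k/\eta))$ and
$$
Y=kb\log(M_{n,k}/M_{n,l})\in[0,\infty].
$$
The variable $\Gamma_k/\Gamma_l$ is $\mathrm{Beta}(k,k_2)$, and $k\log(\Gamma_l/\Gamma_k)\overset d\to G_{k_2}$. The Kolmogorov distance is invariant under monotone bijections, and $G_{k_2}$ has a continuous law. So the distance in (iii) tends to $0$ exactly when $Y\overset d\to G_{k_2}$.

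By (13), both $w_{(k)}/q(k/\eta)$ and $w_{(l)}/q(k/\eta)$ tend to $1$. Using (13) again,
$$
kb\log(w_{(k)}/w_{(l)})=(1+o(1))\,k\log(\Gamma_l/\Gamma_k)\overset d\to G_{k_2}.\tag{14}
$$

*Sufficiency.* If $\mu_{n,k}/k\to\infty$, Lemma 2 gives $U_nw_{(l)}/k\to\infty$ in probability. By Proposition 2, $Y$ differs from the left side of (14) by a term tending to $0$ in probability.

*Necessity.* Suppose that $\mu_{n,k}\le Ck$. For $t\ge1$ we have $\bar\rho(x/t)\ge t^{\beta_-}\bar\rho(x)$, so $\psi(ts)\ge t^{\beta_-}\psi(s)$ by (4). Equation (19), applied to $s_\eta T$, then shows that every moment of $V$ is bounded uniformly in $n$ and $\eta$.

If $Y>0$, then $M_{n,l}\le M_{n,k}-1$, and so $Y\ge k\beta_-/M_{n,k}$. By Proposition 2, $M_{n,k}\le L+2CkV$ with probability tending to $1$. Markov's inequality gives
$$
\limsup\mathbb P(0<Y<t)\le\sup_{n,\eta}\mathbb P\Big(V\ge\frac{\beta_-}{3Ct}\Big)=O(t^{k_2+1})\quad\text{as }t\downarrow0.
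$$
But $\mathbb P(0<G_{k_2}<t)\sim t^{k_2}/k_2!$. Hence $Y$ does not converge in law to $G_{k_2}$. ∎

### B.4 Proof of Corollary 2

Take $\varepsilon<1$ and $J$ large. If exactly $i\ge J$ of the $M_{n,k}$ are at least $j$, then $\Gamma_i\le\eta N_j(U_n)<\Gamma_{i+1}$. By (18) and Proposition 1, outside an event of probability at most $Ce^{-\delta J}$, the ratio $\bar K_{n,j}/(\eta N_j(G_n/T))$ is within $\varepsilon/3$ of $1$ for every $j$ with $\bar K_{n,j}\ge J$.

Equation (11) with $s=1$, and the compactness argument used for (12), give $J_0,\delta_0>0$ such that $|N_j(u)/\bar\rho(x)-1|\le\varepsilon/3$ whenever $j\ge J_0$ and $|ux/j-1|\le\delta_0$. Take $u=G_n/T$ and $x=jT/n$, so that $ux/j=G_n/n$. We may assume $n\ge J$, and (18) completes the proof. ∎

### B.5 Proof of Theorem 3

We couple $(M_{n,k}/n)_k$ with the weights from which it is built. On this space, let $K_n$ be the number of positive $M_{n,k}$, and put
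$$
D_n=\sum_k(U_nw_{(k)}-M_{n,k})_+,\qquad\Delta_n=U_nT-n\le D_n.
$$

**Step 1: the mass rounded down.** Let $R_n=U_n\sum_{k>K_n}w_{(k)}$. Proposition 2 gives $D_n\le LK_n+R_n$. With $x=q(\psi(u))$, Proposition 1 gives
$$
\mathbb E[R_n\mid U_n=u]=\eta u\int_0^xw\rho(w)dw.
$$
The function $\chi(w)=e^{-uw}-\mathbf 1\{w\le x\}$ satisfies $\int\chi\rho=\bar\rho(x)-\psi(u)=0$ and $(w-x)\chi(w)\ge0$. Hence $\int w\chi(w)\rho(w)dw\ge0$, so the conditional expectation is at most $\eta\nu_1(u)$.

Since $\eta\nu_1(u)\pi_u(a)=(a_1+1)\pi_u(a+e_1)$, Equation (5) gives
$$
\mathbb E\,\eta\nu_1(U_n)=\frac n{n+1}\mathbb EK_{n+1,1}=\mathbb E\sum_knp_k(1-p_k)^n\le\mathbb E\sum_k\big(1-(1-p_k)^n\big)=\mathbb EK_n.
$$
Thus $\mathbb ED_n\le(L+1)\mathbb EK_n$.

**Step 2: the normalization.** We show that $\mathbb E\Delta_n\ge-1$. The idea is that the mean of a difference, when defined, depends only on the two marginal laws (Simons, 1977). Let $[x]_r$ be the truncation of $x$ to $[-r,r]$. By Proposition 1,
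$$
\mathbb E\big([\log U_n]_r-[-\log T]_r\big)=\mathbb E\big([\log G_n-\log T]_r-[-\log T]_r\big).
$$
As $r\to\infty$, the right side tends to $\mathbb E\log G_n$ by dominated convergence. On the left, the positive and negative parts increase to those of $\log(U_nT)$, whose positive part is integrable by Step 1. So $\mathbb E\log(U_nT)=\mathbb E\log G_n\ge\log n-1/n$. The claim follows from $\Delta_n\ge n\log(U_nT/n)$.

Now $np_k=U_nw_{(k)}-\Delta_np_k$, and both $(np_k)$ and $(M_{n,k})$ sum to $n$. Therefore
$$
nd_n\le\mathbb E\sum_k|M_{n,k}-np_k|\le2\mathbb ED_n+2\mathbb E(\Delta_n)_-\le2\mathbb ED_n+2\mathbb E(\Delta_n)_++2.\tag{15}
$$
The right side is at most $4(L+1)\mathbb EK_n+2$. As $K_n\ge1$, this proves (8).

**Step 3: the limiting profiles.** From now on, assume (R$_0$) with $\alpha\in(0,1)$ and fix $\eta$. Let $B_n=\eta\bar\rho(1/U_n)$, which tends to infinity almost surely. For $y>0$, define
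$$
g_n(y)=M_{n,\lceil yB_n\rceil},\qquad h_n(y)=U_nw_{(\lceil yB_n\rceil)},
$$
$$
g(y)=\#\{j:c_j\ge y\},\qquad h(y)=y^{-1/\alpha}.
$$
We have $M_{n,k}\ge j$ exactly when $\Gamma_k\le\eta N_j(U_n)$. By (10) and the law of large numbers, almost surely $g_n\to g$ outside $\{c_1,c_2,\dots\}$, and $K_n/B_n\to c_1=\Gamma(1-\alpha)$. By Appendix A, $h_n\to h$ almost surely. By Potter's bound, $h_n(y)\le3y^{-r}$ for all $y\ge1$ and large $n$, where $1<r<1/\alpha$.

Computing the area between the graphs of $g$ and $h$ along the other axis gives
$$
I:=\int_0^\infty|g-h|=\sum_j\int_{j-1}^j|c_j-x^{-\alpha}|\,dx=\Gamma(1-\alpha)C_\alpha.
$$
The series converges because its terms are $O(j^{-1-\alpha})$. In the same way,
$$
\int_0^\infty(g-h)=\lim_{J\to\infty}\Big(\sum_{j\le J}c_j-\frac{J^{1-\alpha}}{1-\alpha}\Big)=\lim_{J\to\infty}\frac1{1-\alpha}\Big(\frac{\Gamma(J+1-\alpha)}{\Gamma(J)}-J^{1-\alpha}\Big)=0.
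$$
So $(g-h)_+$ and $(h-g)_+$ each have integral $I/2$.

Proposition 2 gives $(h_n-g_n)_+\le\min(L,h_n)$. By dominated convergence, $D_n/B_n=\int(h_n-g_n)_+\to I/2$. By Fatou's lemma, $\liminf\int(g_n-h_n)_+\ge I/2$, so $\limsup\Delta_n/B_n\le0$. Hence, almost surely,
$$
D_n/K_n\to C_\alpha/2,\qquad(\Delta_n)_+/K_n\to0.\tag{16}
$$

**Step 4: the upper bound.** Let $b_n=\eta\psi(n)$ and $H_n=\max(1,U_n/n)$. Equations (10) and (19) give $\mathbb ET^{-4}<\infty$, so $H_n$ is bounded in $L^4$ by Proposition 1.

We have $D_n\le H_n\sum_k\min(L,nw_{(k)})$. The $r$th cumulant of this Poisson sum is at most $2L^rb_n$, so its $L^4$ norm is $O(b_n)$.

Let $\Pi(t)=\#\{k:\Gamma_k\le t\}$. By concavity of $\psi$, once $b_n\ge1$,
$$
K_n=\Pi(\eta\psi(U_n))\le H_n\,b_n\sup_{t\ge1}\Pi(t)/t.
$$
The supremum is in $L^4$ by Doob's inequality for the reverse martingale $\Pi(t)/t$.

Thus $D_n/b_n$, $(\Delta_n)_+/b_n$ and $K_n/b_n$ are bounded in $L^2$. Also $K_n/b_n\overset d\to T^{-\alpha}$, because $K_n\sim\eta\psi(U_n)$ and $U_n/n\overset d\to1/T$. Hence $\mathbb EK_n\asymp b_n$. By (16) and uniform integrability, the right side of (15) is $(C_\alpha+o(1))\mathbb EK_n$.

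**Step 5: the lower bound.** Choose an arbitrary coupling for each $n$. Realize it on an extension of our space, by drawing a copy $p^{(n)}$ of $(p_k)$ from its conditional law given $(M_{n,k})_k$. Put
$$
\lambda_n=np^{(n)}_{\lceil B_n\rceil},\qquad\tilde h_n(y)=p^{(n)}_{\lceil yB_n\rceil}\big/p^{(n)}_{\lceil B_n\rceil}.
$$
Then
$$
Z_n:=\sum_k|M_{n,k}-np_k^{(n)}|=B_n\int_0^\infty|g_n-\lambda_n\tilde h_n|.
$$
For every $y,\epsilon,t_0>0$,
$$
\mathbb P\big(|\tilde h_n(y)-h(y)|>\epsilon\big)\le\mathbb P(B_n<t_0)+\mathbb P\Big(\sup_{t\ge t_0}\Big|\frac{p_{\lceil yt\rceil}}{p_{\lceil t\rceil}}-h(y)\Big|>\epsilon\Big).
$$
By (2), the last term vanishes as $t_0\to\infty$, so $\tilde h_n(y)\to h(y)$ in probability. Every subsequence therefore has a further subsequence along which this convergence is almost sure for all rational $y$, and then for all $y$ by monotonicity.

Fix an outcome where these limits and those of Step 3 hold. Along any further subsequence with $\lambda_n\to\lambda\in[0,\infty]$, Fatou's lemma gives
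$$
\liminf Z_n/B_n\ge\int_0^\infty|g-\lambda h|.
$$
This integral equals $I$ if $\lambda=1$. It is infinite otherwise, since $g-h$ is integrable and $h$ is not integrable at $0$. It follows that $(C_\alpha-Z_n/K_n)_+\to0$ in probability. As $K_n/\mathbb EK_n$ is uniformly integrable,
$$
\mathbb EZ_n\ge C_\alpha\mathbb EK_n-\mathbb E\big[K_n(C_\alpha-Z_n/K_n)_+\big]=(C_\alpha-o(1))\,\mathbb EK_n.
$$
The couplings were arbitrary, so (9) follows.

**Step 6: the PY process.** The case $\theta=0$ is the normalized stable process. For $\theta>0$, the PY process is a mixture, over a gamma-distributed $\eta$, of the normalized CRMs with $\rho(w)\propto w^{-1-\alpha}e^{-w}$ (Pitman and Yor, 1997, Proposition 21). This density is decreasing. Moreover, $K_n/n^\alpha$ converges in $L^1$ to a positive limit (Pitman, 2006, Theorem 3.8), so $K_n/\mathbb EK_n$ is uniformly integrable.

Apply the rounding conditionally on $\eta$, and write
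$$
\mathbb E\Big[\sum_k|M_{n,k}-np_k|\ \Big|\ \eta\Big]=r_n(\eta)\,\mathbb E[K_n\mid\eta].
$$
Steps 2 and 4 give $r_n\le10$ and $\limsup_n r_n(\eta)\le C_\alpha$. Since $nd_n\le\mathbb E[r_n(\eta)K_n]$, we obtain (8) and the upper bound in (9). The almost sure limits of Step 3 hold with $\eta$ random, so Step 5 applies unchanged. ∎

## C Useful properties

For $r\ge1$, Jensen's inequality gives
$$
\mathbb EG_j^r=\frac1{\mathbb EG_{j+r}^{-r}}\le(j+r-1)^r,\qquad\mathbb EG_j^{-r}=\frac1{\mathbb EG_{j-r}^r}\le(j-r)^{-r},\tag{17}
$$
where the second bound requires $j>r$. It also gives $\mathbb E\log G_n=\mathbb E\log G_{n+1}-1/n\ge\log n-1/n$.

By Chernoff's bound and summation over $k$, for each $\epsilon>0$ there are $C,\delta>0$ such that
$$
\mathbb P\Big(\sup_{k\ge J}|\Gamma_k/k-1|>\epsilon\Big)\le Ce^{-\delta J}.\tag{18}
$$

For any positive random variable $X$ and $r>0$,
$$
\mathbb EX^{-r}=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}\,\mathbb Ee^{-tX}\,dt.\tag{19}
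$$
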